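\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cons}{\mathcal{C}}
\newcommand{\pX}{\mathcal{R}}
\newcommand{\pY}{\mathcal{S}}
\newcommand{\Cont}{\mathrm{Conts}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\supp}{\mathrm{Supp}}
\newcommand{\CAC}{\mathrm{CAC}}
\newcommand{\restr}{\mathord{\upharpoonright}}

\title{Locally Acyclic Contexts:\\ The Exact Scope of the Contextual Armstrong and Cycle Rules for $K$-relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

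\begin{document}
\maketitle

\begin{abstract}
A family of tables, bags or probability distributions is locally consistent if its members agree on their overlaps. We study entailment of functional dependencies (FDs) over such families, for finite relations annotated in a non-trivial positive commutative monoid $K$. Barlag, Hannula, Kontinen, Pardal and Virtema axiomatised the case of unary FDs with binary contexts by reflexivity and a cycle rule. We extend their theorem to FDs of any arity over all \emph{locally acyclic} context sets, those in which the maximal contexts containing any given variable have a join tree. The condition is exact: the contextual Armstrong rules, together with the cycle rule for sets of variables, are complete over a context set if and only if it is locally acyclic. Entailment over locally acyclic context sets is EXPTIME-complete, and it is in polynomial time if the FDs are unary or the contexts have bounded size. We also answer two questions about arbitrary context sets. Entailment of FDs never depends on $K$. It is undecidable, and has no recursively enumerable axiomatisation, already for unary FDs with ternary contexts.
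\end{abstract}

\section{Introduction}

Information about a system often comes as a collection of overlapping partial views. A database has several tables, a graphical model has several marginals, and a quantum experiment has one distribution for each set of compatible measurements. The views are \emph{locally consistent} if any two of them agree on the variables that they share. They are \emph{globally consistent} if they are all projections of one object.

For ordinary relations, the two notions coincide precisely over acyclic schemas \cite{BFMY}. Vorob'ev \cite{Vor} proved the corresponding result for distributions. Atserias and Kolaitis \cite{AK} studied the question for $K$-relations, whose tuples carry weights from a positive commutative monoid. Over cyclic schemas the notions come apart, and in quantum theory the gap is known as contextuality \cite{AB}.

Without global consistency, some familiar inferences fail. For instance, functional dependence is no longer transitive. Other inferences survive, even though their premises are spread over several tables.

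\begin{example}\label{ex:intro}
A university keeps three locally consistent tables, with attributes
\[
(\texttt{Student},\texttt{Room},\texttt{Campus}),\quad
(\texttt{Course},\texttt{Room},\texttt{Campus}),\quad
(\texttt{Student},\texttt{Course},\texttt{Room}).
\]
In the first table, each student and each room has a single campus. In the second, course and campus determine the room. Then student and course determine the room in the third. Indeed, a row of the third table has matching rows in the other two. These two rows have the same room, and hence the same campus. That campus is fixed by the student, and together with the course it fixes the room.

The argument carries a value of \texttt{Room} around a cycle of tables that all contain this attribute. We shall see that cycles of this kind are the only obstruction to a simple complete axiomatisation.
\end{example}

The closest earlier work is by Barlag, Hannula, Kontinen, Pardal and Virtema \cite{BHKPV}, who set up the entailment problem for functional dependencies (FDs) over locally consistent $K$-relations. The attribute sets of the tables are called \emph{contexts}. Their main theorem states that reflexivity and a \emph{cycle rule} are sound and complete, for every $K$, when all FDs are unary and all contexts have at most two variables. They show that this case is NL-complete. For larger contexts they give sound rules, including the cycle rule for sets of variables and a \emph{chain rule}. They ask whether the general problem is decidable, whether it is finitely axiomatisable, and whether it depends on $K$.

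For ordinary relations, local consistency is a special set of inclusion dependencies. Cosmadakis and Kanellakis \cite{CK84} studied FDs under this assumption and ruled out complete rule systems with a bounded number of premises. Their later work \cite{CK85,Cos} encodes word problems into dependencies. As we recall it, that work shows undecidability for unary FDs under pairwise consistency when infinite relations are admitted. This is a different problem from ours, since the cycle rule is unsound for infinite relations. Cycle rules go back to the work of Cosmadakis, Kanellakis and Vardi \cite{CKV} on finite implication of FDs and unary inclusion dependencies. The latter can express local consistency of tables that overlap in single attributes. Hirvonen \cite{Hir} obtained a probabilistic counterpart of their axiomatisation. Recently, Hannula, Ismikhanov and Virtema \cite{HIV} showed that entailment of inclusion dependencies over $K$-relations does depend on the monoid.

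\medskip
\noindent\textbf{Our Contributions.}
We determine exactly how far the completeness theorem of \cite{BHKPV} extends. Call a context set \emph{locally acyclic} if, for each variable, the maximal contexts containing it have a join tree. This places no bound on the size of the contexts or of their overlaps, and it allows the context set as a whole to have any number of cycles. We prove that reflexivity, augmentation, contextual transitivity and the cycle rule are complete for all FDs over a context set if and only if that set is locally acyclic (Theorem~\ref{thm:main}). Over locally acyclic context sets, entailment is EXPTIME-complete. It is in polynomial time for unary FDs, and also for contexts of bounded size.

We then turn to arbitrary context sets. Some locally consistent families of relations cannot be given consistent positive weights in $\N$. We show that every such family nevertheless satisfies exactly the same FDs as some family that can. Consequently, entailment of FDs is the same for all $K$ (Theorem~\ref{thm:invariance}). The proof uses the theorem of Auinger, Bitterlich and Otto \cite{ABO} on finite $F$-inverse covers.

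Finally, we prove that entailment is undecidable for unary FDs with ternary contexts, for every $K$ (Theorem~\ref{thm:undec}). The reduction is from Slobodskoi's word problem for finite groups \cite{Slo}, and it also excludes every recursively enumerable axiomatisation. Table~\ref{table:results} summarises the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}ll|ll|l@{}}
\toprule
FDs & Context sets & Axioms & Complexity & Reference\\
\midrule
unary & binary & R+CL & NL-complete & \cite{BHKPV}\\
\midrule
unary & locally acyclic & R+CT+CL & in PTIME & Cor.~\ref{cor:unary}\\
all & locally acyclic, bounded contexts & R+A+CT+CL & in PTIME & Thms.~\ref{thm:main}, \ref{thm:exp}\\
all & locally acyclic & R+A+CT+CL & EXPTIME-complete & Thms.~\ref{thm:main}, \ref{thm:exp}\\
\midrule
unary & ternary & no r.e.\ system & undecidable & Thm.~\ref{thm:undec}\\
\bottomrule
\end{tabular}
\caption{Sound and complete rules, and complexity of entailment, for every non-trivial positive commutative monoid. R, A, CT and CL stand for reflexivity, augmentation, contextual transitivity and the cycle rule. In the first two rows, CT and CL are applied to single variables only.}
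\label{table:results}
\end{table}

\section{Preliminaries}

We follow the framework of \cite{BHKPV}. Throughout, $K=(K,+,0)$ is a commutative monoid that is non-trivial and \emph{positive}, meaning that a sum is $0$ only if both summands are. The main examples are $\B=(\{0,1\},\vee,0)$ and $\N=(\N,+,0)$. The letters $X,Y,Z$ denote finite, possibly empty, sets of variables. We write unions by juxtaposition and identify a variable $x$ with $\{x\}$.

A \emph{$K$-relation} $R$ over $X$ gives each assignment on $X$ a weight in $K$. Its \emph{support} $\supp(R)$, the set of assignments of non-zero weight, is required to be finite. For $Y\subseteq X$, the \emph{marginal} $R\restr Y$ gives an assignment on $Y$ the total weight of its extensions to $X$. By positivity, the support of a marginal is the projection of the support.

A \emph{context set} $\cons$ is a finite, non-empty, downward closed collection of finite sets of variables, called \emph{contexts}. A \emph{contextual $K$-family} $\pX$ over $\cons$ has a $K$-relation $\pX_C$ over each $C\in\cons$, such that $\pX_C\restr D=\pX_D$ whenever $D\subseteq C$. To specify one, it suffices to give $K$-relations over the maximal contexts, any two of which have the same marginal on their (possibly empty) intersection. We identify $\B$-relations with their supports, and refer to contextual $\B$-families as \emph{contextual families}.

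An FD $X\to Y$ is \emph{over} $\cons$ if $XY\in\cons$. It is \emph{satisfied} by $\pX$ if any two assignments in $\supp(\pX_{XY})$ that agree on $X$ also agree on $Y$. Equivalently, the restriction map $\supp(\pX_{XY})\to\supp(\pX_X)$, which is always surjective, is injective. An FD $x\to y$ between single variables is \emph{unary}. A \emph{context dependency} (CD) is an FD $X\to X$, abbreviated to $X$. Its only effect is to make $X$ a context. It is \emph{ternary} if $|X|=3$.

For a finite set $\Sigma$ of FDs, $\Cont(\Sigma)$ consists of all subsets of the sets $XY$ with $X\to Y\in\Sigma$. We write $\Sigma\models_K\phi$ if every contextual $K$-family over $\Cont(\Sigma\cup\{\phi\})$ that satisfies $\Sigma$ also satisfies $\phi$. Admitting larger context sets, as in \cite{BHKPV}, gives the same relation, since the extra contexts can be discarded.

\begin{proposition}\label{prop:sandwich}
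$\Sigma\models_\B\phi$ implies $\Sigma\models_K\phi$, and $\Sigma\models_K\phi$ implies $\Sigma\models_\N\phi$.
\end{proposition}
\begin{proof}
The supports of a contextual $K$-family form a contextual family, which gives the first claim. For the second, fix $a\neq0$ in $K$. The map $n\mapsto na$ is a homomorphism from $\N$ to $K$, and by positivity it sends only $0$ to $0$. It therefore turns a contextual $\N$-family into a contextual $K$-family with the same supports.
\end{proof}

A \emph{join tree} of a finite collection $\mathcal H$ of sets of variables is a tree with vertex set $\mathcal H$ in which the sets containing any given variable induce a connected subgraph. The \emph{primal graph} of $\mathcal H$ has vertex set $\bigcup\mathcal H$, and joins two variables if they occur together in a member of $\mathcal H$. We use the following characterisation from \cite{BFMY}: $\mathcal H$ has a join tree if and only if its primal graph has no chordless cycle of length at least four and every clique of that graph is included in a member of $\mathcal H$.

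\section{Entailment over Locally Acyclic Context Sets}

We first recall the rules and state the main theorem. We then prove its two directions, and close the section with the complexity of entailment.

\subsection{Rules and Local Acyclicity}

The following rules are taken from \cite{BHKPV}. The first three are the contextual form of Armstrong's axioms \cite{Arm}. We call the whole system $\CAC$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{itemize}
\item \textbf{Reflexivity.} $X\to Y$ whenever $Y\subseteq X$.
\item \textbf{Augmentation.} From $X\to Y$ infer $XZ\to YZ$.
\item \textbf{Contextual transitivity.} From $X\to Y$, $Y\to Z$ and the CD $XYZ$ infer $X\to Z$.
\item \textbf{Cycle rule.} From $X_1\to X_2$, \dots, $X_{k-1}\to X_k$ and $X_k\to X_1$ infer $X_1\to X_k$.
\end{itemize}
\end{minipage}}
\end{center}

We write $\Sigma\vdash\phi$ if $\phi$ has a $\CAC$-derivation from $\Sigma$ in which every line is an FD over $\Cont(\Sigma\cup\{\phi\})$. Thus a derivation cannot create new contexts.

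The system is sound for every $K$. The first three rules operate inside a single relation. For the cycle rule, put $n_X=|\supp(\pX_X)|$. If $X\to Y$ holds, then $n_X=n_{XY}\geq n_Y$. Around a cycle all these numbers are equal, so $n_{X_1}=n_{X_1X_k}$, and $X_1\to X_k$ holds.

We say that $\CAC$ is \emph{complete over $\cons$ for $K$} if $\Sigma\models_K\phi$ implies $\Sigma\vdash\phi$ whenever $\Cont(\Sigma\cup\{\phi\})=\cons$. For $X\in\cons$, let $\Max(X)$ be the set of maximal contexts of $\cons$ that include $X$.

\begin{definition}[Local acyclicity]
A context set $\cons$ is \emph{locally acyclic} if $\Max(x)$ has a join tree for every variable $x\in\bigcup\cons$.
\end{definition}

\begin{example}\label{ex:classes}
Each of the following conditions implies local acyclicity.
\begin{enumerate}
\item Distinct maximal contexts share at most one variable. Then every tree on $\Max(x)$ is a join tree. This covers all context sets whose contexts have at most two variables.
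\item Each variable lies in at most two maximal contexts. This covers the \emph{holes} of \cite{BHKPV} of length at least four, with overlaps of any size.
\item The maximal contexts have a join tree. Its restriction to $\Max(x)$ is again a join tree.
\end{enumerate}
The context set of Example~\ref{ex:intro} is not locally acyclic, since $\Max(\texttt{Room})$ has no join tree.
\end{example}

\begin{theorem}\label{thm:main}
Let $K$ be a non-trivial positive commutative monoid and $\cons$ a context set. Then $\CAC$ is complete over $\cons$ for $K$ if and only if $\cons$ is locally acyclic. In particular, for FDs of any arity,
\[
\Sigma\models_K\phi\iff\Sigma\vdash\phi
\]
whenever $\Cont(\Sigma\cup\{\phi\})$ is locally acyclic.
\end{theorem}

\subsection{Completeness}

Classically, a relation with prescribed FDs is assembled from the sets on which pairs of its rows are to agree \cite{Arm}. We do the same, but give these sets multiplicities that match on overlaps. The cycle rule will supply the multiplicities. Local acyclicity will then let us convert them into a family of relations.

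\begin{definition}[Patterns]
A \emph{pattern} $p$ over $\cons$ consists of functions $p_C\colon 2^C\to\N$, for $C\in\cons$, such that
\begin{equation}\label{eq:pattern}
p_D(B)=\sum_{A\subseteq C,\ A\cap D=B}p_C(A)\qquad\text{for all } B\subseteq D\subseteq C\in\cons.
\end{equation}
The pattern \emph{respects} an FD $X\to Y$ over $\cons$ if every $A\supseteq X$ with $p_C(A)>0$ includes $Y$, where $C$ is a context including $XY$. By \eqref{eq:pattern}, the choice of $C$ does not matter.
\end{definition}

A set $\Gamma$ of FDs over $\cons$ is \emph{saturated} if it contains every FD over $\cons$ that follows from members of $\Gamma$ by a rule of $\CAC$. By reflexivity, such a set contains all CDs over $\cons$. Inside each context it is therefore closed under the classical Armstrong axioms.

\begin{lemma}\label{lem:weights}
For every context set $\cons$ and saturated set $\Gamma$ of FDs over $\cons$, there is a pattern over $\cons$ that respects exactly the FDs in $\Gamma$.
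\end{lemma}
\begin{proof}
View $\Gamma$ as a directed graph with vertex set $\cons$. Let $\ell(X)$ be the number of contexts from which $X$ is reachable, counting $X$ itself. We claim that, for $A\subseteq B\in\cons$,
\begin{equation}\label{eq:level}
\ell(B)\leq\ell(A),\quad\text{with equality if and only if } A\to B\in\Gamma.
\end{equation}
Since $B\to A\in\Gamma$, every context that reaches $B$ also reaches $A$. If $A\to B\in\Gamma$, the converse holds too, and we have equality. If we have equality, then $A$ reaches $B$, because $A$ reaches itself. The edge $B\to A$ closes this path to a cycle, and the cycle rule gives $A\to B\in\Gamma$.

Let $L=\max_{C\in\cons}2^{|C|}$ and $q(X)=L^{\ell(X)}$. For $A\subseteq C\in\cons$, define the integer
\[
p_C(A)=\sum_{A\subseteq B\subseteq C}(-1)^{|B\setminus A|}\,q(B).
\]
By M\"obius inversion, $p_C$ is the unique function on $2^C$ such that
\begin{equation}\label{eq:upper}
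\sum_{X\subseteq A\subseteq C}p_C(A)=q(X)\qquad\text{for all }X\subseteq C.
\end{equation}
For $D\subseteq C$, the right-hand side of \eqref{eq:pattern}, as a function of $B$, satisfies \eqref{eq:upper} with $D$ in place of $C$. By uniqueness it equals $p_D$, so \eqref{eq:pattern} holds.

Call $A\subseteq C$ \emph{closed in $C$} if there is no $y\in C\setminus A$ with $A\to y\in\Gamma$. Suppose first that there is such a $y$. For every $B$ with $A\subseteq B\subseteq C\setminus\{y\}$, augmentation gives $B\to By\in\Gamma$, and so $q(B)=q(By)$ by \eqref{eq:level}. The terms of $p_C(A)$ then cancel in pairs, and $p_C(A)=0$.

Suppose instead that $A$ is closed in $C$. For $A\subsetneq B\subseteq C$ we have $A\to B\notin\Gamma$, and so $q(B)\leq q(A)/L$ by \eqref{eq:level}. There are fewer than $L$ such sets $B$, whence $p_C(A)>0$.

Thus $p$ is a pattern, and $p_C$ is positive exactly on the sets closed in $C$. Since $\Gamma$ is closed under Armstrong's axioms inside $C$, an FD $X\to Y$ with $XY\subseteq C$ belongs to $\Gamma$ if and only if every closed superset of $X$ includes $Y$. This is the condition for $p$ to respect it.
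\end{proof}

Next we show that the join trees of different variables can be chosen compatibly. The result is a junction graph in the sense of Aji and McEliece \cite{AM}. The proof uses the familiar description of join trees as spanning trees of maximum weight \cite{BG}.

\begin{lemma}\label{lem:junction}
If $\cons$ is locally acyclic, then there is a graph $J$ on the maximal contexts such that the induced subgraph $J[\Max(X)]$ is a tree for every non-empty $X\in\cons$.
\end{lemma}
\begin{proof}
Give each unordered pair $\{C,C'\}$ of distinct maximal contexts the weight $|C\cap C'|+\varepsilon_{C,C'}$, where the numbers $\varepsilon_{C,C'}$ are positive, distinct, and sum to less than $1$. All weights are distinct. Hence, for each non-empty $X\in\cons$, the complete graph on $\Max(X)$ has a unique spanning tree $T_X$ of maximum weight.

For any tree $T$ on $\Max(x)$ we have
\[
\sum_{\{C,C'\}\in E(T)}|C\cap C'|=\sum_{y:\,xy\in\cons}\bigl|E(T[\Max(xy)])\bigr|\leq\sum_{y:\,xy\in\cons}\bigl(|\Max(xy)|-1\bigr),
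\]
with equality exactly when $T$ is a join tree. A join tree exists, and the perturbations sum to less than $1$. So $T_x$ is a join tree.

Let $x\in X\in\cons$. Then $T_x[\Max(X)]$ is a non-empty intersection of subtrees of $T_x$, and hence a tree. If it differed from $T_X$, we could replace its edges by those of $T_X$ and obtain a heavier spanning tree on $\Max(x)$. Therefore
\begin{equation}\label{eq:trees}
T_x[\Max(X)]=T_X.
\end{equation}

Let the edges of $J$ be those of all the trees $T_x$. If an edge of $T_y$ has both ends in $\Max(x)$, then by \eqref{eq:trees} it is an edge of $T_{xy}$, and so of $T_x$. Thus $J[\Max(x)]=T_x$. Now \eqref{eq:trees} gives $J[\Max(X)]=T_X$ for every non-empty $X\in\cons$.
\end{proof}

\begin{lemma}\label{lem:realise}
For every pattern $p$ over a locally acyclic context set $\cons$, there is a contextual $\N$-family over $\cons$ that satisfies exactly the FDs respected by $p$.
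\end{lemma}
\begin{proof}
Take $J$ from Lemma~\ref{lem:junction} and put $N=p_\emptyset(\emptyset)$. For each maximal context $C$, choose a set $\Omega_C$ of size $N$ and a labelling $a_C\colon\Omega_C\to2^C$ that uses each label $A$ exactly $p_C(A)$ times. For each edge $\{C,C'\}$ of $J$, equation \eqref{eq:pattern} with $D=C\cap C'$ lets us choose a bijection $\beta_{C,C'}\colon\Omega_C\to\Omega_{C'}$ such that
\[
a_C(\omega)\cap D=a_{C'}(\beta_{C,C'}(\omega))\cap D\qquad\text{for all }\omega\in\Omega_C.
\]
We take $\beta_{C',C}$ to be its inverse.

For $x\in C$, let $I_{C,x}=\{\omega\in\Omega_C\mid x\notin a_C(\omega)\}$. If $\{C,C'\}$ is an edge of $J$ and $x\in C\cap C'$, then $\beta_{C,C'}$ maps $I_{C,x}$ onto $I_{C',x}$. For fixed $x$ these edges form a tree on $\Max(x)$. Starting from a root of this tree, we can therefore choose a set $I_x$ and bijections $\iota_{C,x}\colon I_x\to I_{C,x}$, for $C\in\Max(x)$, such that
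\begin{equation}\label{eq:iota}
\iota_{C',x}=\beta_{C,C'}\circ\iota_{C,x}\qquad\text{for every edge $\{C,C'\}$ of $J$ with }x\in C\cap C'.
\end{equation}

Each function $r\colon\Omega_C\to\{0,1\}$ defines an assignment $s_{C,r}$ on $C$ by
\[
s_{C,r}(x)=r\circ\iota_{C,x}\in\{0,1\}^{I_x}.
\]
Let $\pX_C(s)$ be the number of functions $r$ with $s_{C,r}=s$.

We check local consistency. Let $\{C,C'\}$ be an edge of $J$. The map $r\mapsto r\circ\beta_{C,C'}$ is a bijection from $\{0,1\}^{\Omega_{C'}}$ to $\{0,1\}^{\Omega_C}$, and by \eqref{eq:iota} corresponding assignments agree on $C\cap C'$. So $\pX_C$ and $\pX_{C'}$ have the same marginal on $C\cap C'$. Any two maximal contexts with non-empty intersection $D$ are joined by a path in $J[\Max(D)]$, and the marginal on $D$ is constant along that path. Disjoint maximal contexts are consistent because every $\pX_C$ has total weight $2^N$.

Finally, let $XY\subseteq C$ with $C$ maximal, and put
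\[
I_{C,X}=\bigcup_{x\in X}I_{C,x}=\{\omega\in\Omega_C\mid X\not\subseteq a_C(\omega)\}.
\]
The assignments $s_{C,r}$ and $s_{C,r'}$ agree on $X$ exactly when $r$ and $r'$ agree on $I_{C,X}$, and likewise for $Y$. Hence $\pX$ satisfies $X\to Y$ if and only if $I_{C,Y}\subseteq I_{C,X}$. This inclusion says that every label in use that includes $X$ also includes $Y$, that is, that $p$ respects $X\to Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, ``if'']
Let $\cons=\Cont(\Sigma\cup\{\phi\})$ be locally acyclic, and suppose $\Sigma\nvdash\phi$. Let $\Gamma$ be the set of FDs that have a derivation from $\Sigma$ with all lines over $\cons$. Then $\Gamma$ is saturated, includes $\Sigma$, and omits $\phi$. By Lemmas~\ref{lem:weights} and~\ref{lem:realise}, some contextual $\N$-family over $\cons$ satisfies exactly $\Gamma$. So $\Sigma\not\models_\N\phi$, and Proposition~\ref{prop:sandwich} gives $\Sigma\not\models_K\phi$.
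\end{proof}

\subsection{Necessity of Local Acyclicity}

We now show that every context set that is not locally acyclic supports a version of Example~\ref{ex:intro}.

\begin{lemma}\label{lem:obstruction}
If $\cons$ is not locally acyclic, then there are distinct variables $c,w_1,\dots,w_n$, with $n\geq3$, and a set $U$ of further variables, such that
\begin{enumerate}
\item[(i)] $Ucw_iw_{i+1}\in\cons$ for $1\leq i\leq n$, where $w_{n+1}=w_1$;
\item[(ii)] $Ucw_1w_2w_j\notin\cons$ for $3\leq j\leq n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $c$ such that $\Max(c)$ has no join tree. A set $W$ is included in a member of $\Max(c)$ exactly when $Wc\in\cons$.

Suppose that the primal graph of $\Max(c)$ has a chordless cycle $w_1,\dots,w_n$ with $n\geq4$. The cycle avoids $c$, since $c$ is adjacent to all other vertices. Then $U=\emptyset$ satisfies (i), and also (ii), since the vertices of the cycle span no triangle.

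Otherwise there is a clique $W$ with $Wc\notin\cons$, and we take a minimal one. Then $c\notin W$ and $|W|\geq3$. Put $n=3$, choose distinct $w_1,w_2,w_3\in W$, and let $U$ be the rest of $W$. Here (i) holds by minimality, and (ii) by the choice of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, ``only if'']
Suppose that $\cons$ is not locally acyclic, and apply Lemma~\ref{lem:obstruction}. Put $Z=Uw_1w_2$ and
\[
\Sigma_0=\{Uw_i\to w_{i+1}\mid 2\leq i<n\}\cup\{Uc\to w_n,\ Uw_1w_n\to c\}.
\]
Let $\Sigma$ consist of $\Sigma_0$ and all CDs over $\cons$, and let $\phi$ be $Z\to c$. By (i), $\Cont(\Sigma\cup\{\phi\})=\cons$. We show that $\Sigma\models_K\phi$ but $\Sigma\nvdash\phi$.

\textbf{Entailment.} By Proposition~\ref{prop:sandwich} we may take $K=\B$. Let $\pX$ satisfy $\Sigma$ and let $s_1\in\pX_{Zc}$. For $i=2,\dots,n-1$, local consistency gives $s_i\in\pX_{Ucw_iw_{i+1}}$ that agrees with $s_{i-1}$ on $Ucw_i$. By the FDs $Uw_i\to w_{i+1}$, the value $s_{n-1}(w_n)$ depends only on $s_1\restr Uw_2$.

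Now take $t\in\pX_{Ucw_nw_1}$ that agrees with $s_1$ on $Ucw_1$. The restrictions of $t$ and $s_{n-1}$ to $Ucw_n$ both lie in $\pX_{Ucw_n}$, and they agree on $Uc$. Hence $t(w_n)=s_{n-1}(w_n)$. It follows that $t\restr Uw_1w_n$ depends only on $s_1\restr Z$. By the FD $Uw_1w_n\to c$, so does $t(c)=s_1(c)$. Thus $\pX$ satisfies $\phi$.

\textbf{Underivability.} Assume that $\phi$ has a derivation. Intersect every set in it with $V=Ucw_1\dots w_n$. This preserves rule instances and turns CDs into instances of reflexivity. We obtain a derivation of $\phi$ from $\Sigma_0$ whose lines are over $\cons$ and use only variables of $V$. All rules of $\CAC$ are valid in a single relation over $V$, so each line is a classical consequence of $\Sigma_0$. Each line $X\to Y$ therefore has the following properties.
\begin{enumerate}
\item[(a)] $Y\cap Z\subseteq X$, since no variable of $Z$ occurs on a right-hand side in $\Sigma_0$.
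\item[(b)] If $X\subseteq Z$ and $c\in Y$, then $X=Z$. Indeed, the classical closure of $X$ can acquire $c$ only through $Uw_1w_n\to c$. As in (a), this requires $Uw_1\subseteq X$. The set $Uw_1$ is its own closure, so $X\neq Uw_1$.
\end{enumerate}
Moreover, by (ii), the only context between $Zc$ and $V$ is $Zc$ itself.

Call a line $X\to Y$ \emph{critical} if $X\subseteq Z$ and $c\in Y$. The line $\phi$ is critical. By (b), the first critical line has the form $Z\to Y$. It is neither in $\Sigma_0$ nor an instance of reflexivity. It does not come from augmentation, since the premise would be critical.

Suppose that it comes from $Z\to W$ and $W\to Y$ by contextual transitivity. Then $ZWY$ is a context, so $W\subseteq Zc$. If $c\in W$, the first premise is critical. Otherwise the second is.

Suppose that it comes from a cycle $X_1\to\dots\to X_k\to X_1$ with $X_1=Z$ and $X_k=Y$. Applying (a) backwards around the cycle shows that every $X_i$ includes $Z$. Choose $i$ with $c\notin X_i$ and $c\in X_{i+1}$. The context $X_iX_{i+1}$ includes $Zc$, and so equals it. Hence $X_i=Z$, and the premise $X_i\to X_{i+1}$ is critical.

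In both cases there is an earlier critical line, a contradiction.
\end{proof}

\subsection{Unary FDs and Complexity}

For unary FDs, applying the cycle rule to sets of variables yields nothing beyond its instances for single variables. This gives the following result, whose proof is in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:unary}
Let $\Sigma\cup\{\phi\}$ consist of unary FDs and CDs of any size, and let $\Cont(\Sigma\cup\{\phi\})$ be locally acyclic. For every $K$, we have $\Sigma\models_K\phi$ if and only if $\phi$ is derivable from $\Sigma$ using reflexivity and the single-variable instances of contextual transitivity and the cycle rule. This can be decided in polynomial time.
\end{corollary}

If all contexts have at most two variables, then two of the three variables in such an instance of contextual transitivity coincide, and that rule is redundant. By Example~\ref{ex:classes}, the corollary thus contains the completeness theorem of \cite[Theorem~13]{BHKPV}.

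For arbitrary FDs, Theorem~\ref{thm:main} lets us decide entailment by saturating $\Sigma$. This can take exponential time, and unavoidably so: a large overlap can carry a whole configuration of an alternating Turing machine. The details are again in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:exp}
For every $K$, deciding $\Sigma\models_K\phi$ on inputs for which $\Cont(\Sigma\cup\{\phi\})$ is locally acyclic is $\mathrm{EXPTIME}$-complete. Hardness holds already with five maximal contexts. On such inputs of length $n$ whose contexts have at most $k$ variables, the problem is solvable in time $2^{O(k)}n^{O(1)}$.
\end{theorem}

\section{$K$-realisability up to Functional Dependence}

From now on, context sets are arbitrary. A contextual family need not be the support of a contextual $\N$-family \cite{Abr,BHKPV}. In this section we show that FDs cannot detect this difference.

\begin{theorem}\label{thm:invariance}
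For every contextual family $\pX$ over a context set $\cons$, there is a contextual $\N$-family $\pY$ over $\cons$ that satisfies exactly the same FDs, and in which each $\pY_C$ is constant on its support. Consequently,
\[
\Sigma\models_K\phi\iff\Sigma\models_\B\phi
\]
for every finite set $\Sigma\cup\{\phi\}$ of FDs and every non-trivial positive commutative monoid $K$.
\end{theorem}

The obstacle is that the restriction maps $\pX_C\to\pX_D$ may have fibres of different sizes. We shall replace all relations by transitive sets for one finite group, which makes the fibres equal. Uniform distributions are obtained from groups in a similar way in information theory \cite{CY}. The delicate point is that a new row must still be determined by its entries.

\subsection{Making Fibres Uniform}

Auinger, Bitterlich and Otto proved that every finite inverse monoid has a finite $F$-inverse cover. We use their theorem in the following equivalent form, where $\subseteq$ is inclusion of partial maps.

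\begin{theorem}[{\cite[Theorems 2.1 and 2.7]{ABO}}]\label{thm:abo}
Let $M$ be a set of partial bijections of a finite set that contains the identity and is closed under composition and inversion. Then there are a finite group $G$ and a map $\psi\colon G\to M$ such that
\[
\psi(1)=\mathrm{id},\qquad\psi(g^{-1})=\psi(g)^{-1},\qquad\psi(g)\circ\psi(h)\subseteq\psi(gh)
\]
for all $g,h\in G$, and every $\theta\in M$ satisfies $\theta\subseteq\psi(g)$ for some $g\in G$.
\end{theorem}

Maps $\pi_i\colon A\to A_i$ are \emph{jointly injective} if any two distinct elements of $A$ are separated by some $\pi_i$. The next proof uses the standard globalisation of a partial group action \cite{KL}.

\begin{lemma}\label{lem:functor}
For every $m\geq1$ there is a finite group $G$ with the following property. One can assign a transitive $G$-set $\Phi(A)$ to each set $A$ with $1\leq|A|\leq m$, and an equivariant map $\Phi(\pi)\colon\Phi(A)\to\Phi(B)$ to each surjection $\pi\colon A\to B$ between such sets, so that:
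\begin{enumerate}
\item $\Phi(\pi'\circ\pi)=\Phi(\pi')\circ\Phi(\pi)$;
\item if finitely many surjections $\pi_i\colon A\to A_i$ are jointly injective, then so are the maps $\Phi(\pi_i)$;
\item $\Phi(\pi)$ is injective if and only if $\pi$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a set $\Omega$ of size $m$. Let $M$ consist of all isomorphisms between Boolean subalgebras of $2^\Omega$, viewed as partial bijections of $2^\Omega$. Intersections of subalgebras are subalgebras, so $M$ is closed under composition. It also contains the identity and is closed under inversion. Take $G$ and $\psi$ from Theorem~\ref{thm:abo}.

Let $S(A)$ be the non-empty set of surjections $\Omega\to A$. For $f,f'\in S(A)$, say that $\theta\in M$ \emph{carries $f$ to $f'$} if $\theta(f^{-1}(a))$ is defined and equals $f'^{-1}(a)$ for every $a\in A$. The domain of $\theta$ is closed under unions and intersections, and $\theta$ preserves both. This gives two facts.
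\begin{enumerate}
\item[(a)] If $\theta$ carries $f$ to $f'$, then it carries $\pi\circ f$ to $\pi\circ f'$ for every surjection $\pi\colon A\to B$. Indeed, the fibres of $\pi\circ f$ are unions of fibres of $f$.
\item[(b)] If the $\pi_i$ are jointly injective and $\theta$ carries $\pi_i\circ f$ to $\pi_i\circ f'$ for all $i$, then $\theta$ carries $f$ to $f'$. Indeed, $f^{-1}(a)=\bigcap_i(\pi_i\circ f)^{-1}(\pi_i(a))$, and similarly for $f'$. An empty intersection is read as $\Omega$.
\end{enumerate}

On $G\times S(A)$, put $(g,f)\sim(h,f')$ if $\psi(h^{-1}g)$ carries $f$ to $f'$. The three displayed properties of $\psi$ make this relation reflexive, symmetric and transitive. Let $\Phi(A)$ be the set of its classes $[g,f]$, with the action $h[g,f]=[hg,f]$.

This action is transitive. Given $f,f'\in S(A)$, the map $f^{-1}(E)\mapsto f'^{-1}(E)$, for $E\subseteq A$, belongs to $M$, because $f$ and $f'$ are surjective. It is extended by some $\psi(g)$, and then $g[1,f]=[1,f']$.

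Define $\Phi(\pi)[g,f]=[g,\pi\circ f]$. This is well defined by (a). It is equivariant and satisfies item~1. Item~2 is (b) with $\theta=\psi(h^{-1}g)$, and it includes the ``if'' part of item~3.

Finally, suppose that $\pi$ identifies two distinct elements of $A$. Let $\tau$ be their transposition and let $f\in S(A)$. Since $\psi(1)=\mathrm{id}$ and $f\neq\tau\circ f$, the classes $[1,f]$ and $[1,\tau\circ f]$ are distinct. They have the same image under $\Phi(\pi)$, so $\Phi(\pi)$ is not injective.
\end{proof}

\subsection{Independence of the Monoid}

\begin{proof}[Proof of Theorem~\ref{thm:invariance}]
If one relation of $\pX$ is empty, then all are, and we give every assignment weight $0$. Otherwise apply Lemma~\ref{lem:functor} with $m=\max_{C\in\cons}|\pX_C|$. For $D\subseteq C\in\cons$, the restriction map $\pi_{C,D}\colon\pX_C\to\pX_D$ is surjective. For $t\in\Phi(\pX_C)$, define an assignment $s_{C,t}$ on $C$ by
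\[
s_{C,t}(x)=\Phi(\pi_{C,x})(t).
\]
The maps $\pi_{C,x}$, for $x\in C$, are jointly injective. By item~2 of the lemma, $t\mapsto s_{C,t}$ is injective. By item~1,
\begin{equation}\label{eq:restrict}
s_{C,t}\restr D=s_{D,t'},\qquad\text{where } t'=\Phi(\pi_{C,D})(t).
\end{equation}

Let $\pY_C$ give each $s_{C,t}$ the weight $|G|/|\Phi(\pX_C)|$, which is a positive integer by transitivity. All other assignments get weight $0$. An equivariant map between transitive $G$-sets is surjective and has fibres of equal size. By \eqref{eq:restrict}, the marginal $\pY_C\restr D$ therefore gives each $s_{D,t'}$ the weight
\[
\frac{|\Phi(\pX_C)|}{|\Phi(\pX_D)|}\cdot\frac{|G|}{|\Phi(\pX_C)|}=\frac{|G|}{|\Phi(\pX_D)|},
\]
and all other assignments weight $0$. So $\pY$ is a contextual $\N$-family.

By \eqref{eq:restrict} again, $\pY$ satisfies $X\to Y$ exactly when $\Phi(\pi_{XY,X})$ is injective. By item~3, this holds exactly when $\pi_{XY,X}$ is injective, that is, when $\pX$ satisfies $X\to Y$.

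It follows that $\Sigma\models_\N\phi$ implies $\Sigma\models_\B\phi$. Together with Proposition~\ref{prop:sandwich}, this proves the equivalence.
\end{proof}

\section{Undecidability with Ternary Contexts}

Theorem~\ref{thm:main} shows that further rules are needed beyond locally acyclic context sets. We now show that no effective set of rules covers all context sets, even for unary FDs. We use the following form of Slobodskoi's theorem \cite{Slo}, stated by Bridson and Wilton.

\begin{theorem}[{\cite[Theorem 2.1]{BW}}]\label{thm:slo}
There is a finitely presented group $H=\langle A\mid R\rangle$ for which the set of words with non-trivial image in some finite quotient of $H$ is recursively enumerable but not recursive.
\end{theorem}

\begin{theorem}\label{thm:undec}
Let $K$ be a non-trivial positive commutative monoid. The set of pairs $(\Sigma,\phi)$ with $\Sigma\models_K\phi$ is not recursively enumerable, even when $\Sigma$ consists of unary FDs and ternary CDs and $\phi$ is a unary FD. The set of pairs with $\Sigma\not\models_K\phi$ is recursively enumerable, for arbitrary FDs.
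\end{theorem}
\begin{proof}
The second claim follows from Theorem~\ref{thm:invariance}, since we can search for a Boolean counterexample. For the first, take $H$ from Theorem~\ref{thm:slo}. The words that are trivial in all finite quotients of $H$ do not form a recursively enumerable set. We reduce this set to entailment.

Given a word $w$, form the presentation complex of $\langle A,t\mid R,\,t^{-1}w\rangle$, and subdivide it barycentrically twice. The result is a finite connected simplicial complex $\Delta$ of dimension two with fundamental group $H$, and it is computable from $w$. The loop $t$ becomes a simple cycle $c_0,c_1,\dots,c_n,c_0$, with $n\geq2$, that represents $w$.

Our variables are the vertices of $\Delta$ and three new variables $x,y,z$. The set $\Sigma_w$ consists of
\begin{enumerate}
\item the FDs $u\to v$ and $v\to u$ for each edge $uv$ of $\Delta$, and a CD for each triangle of $\Delta$;
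\item the FDs $c_n\to x$, $x\to z$ and $z\to y$;
\item the CDs $xc_ic_{i+1}$ for $0\leq i<n$, and the CDs $xyc_0$, $yc_0c_n$, $yzc_n$ and $xzc_n$.
\end{enumerate}
Note that $xyz$ is not a context. We claim that $\Sigma_w\models_K x\to y$ if and only if $w$ is trivial in every finite quotient of $H$.

($\Leftarrow$) By Proposition~\ref{prop:sandwich}, it suffices to consider a contextual family $\pX$ that satisfies $\Sigma_w$. We identify $\pX_u$ with the set of values of $u$. For each edge $uv$ of $\Delta$, the relation $\pX_{uv}$ is the graph of a bijection $f_{uv}\colon\pX_u\to\pX_v$. Every value of $u$ extends to a row of any triangle $uvv'$. Hence
\begin{equation}\label{eq:flat}
f_{vu}=f_{uv}^{-1}\ \text{ for edges } uv,\qquad f_{vv'}\circ f_{uv}=f_{uv'}\ \text{ for triangles } uvv'.
\end{equation}
Composing these maps along closed edge paths defines an action of $H$ on the finite set $\pX_{c_0}$. By assumption $w$ acts trivially. Writing $f=f_{c_0c_n}$, we thus have
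\[
f_{c_{n-1}c_n}\circ\dots\circ f_{c_0c_1}=f.
\]

Let $g_1,g_2,g_3$ be the functions given by $c_n\to x$, $x\to z$ and $z\to y$. Take a row $(a,b)$ of $\pX_{xy}$, and extend it to a row $(a,b,d)$ of $\pX_{xyc_0}$. Passing through the contexts $xc_ic_{i+1}$ in turn, we get $(a,f(d))\in\pX_{xc_n}$. So $a=g_1(f(d))$.

The context $yc_0c_n$ gives $(b,f(d))\in\pX_{yc_n}$. Extend this to a row $(b,e,f(d))$ of $\pX_{yzc_n}$, so that $b=g_3(e)$. The row $(e,f(d))$ of $\pX_{zc_n}$ extends to the context $xzc_n$, where $x$ must take the value $g_1(f(d))=a$. So $e=g_2(a)$. Altogether $b=g_3(g_2(a))$, and $\pX$ satisfies $x\to y$.

($\Rightarrow$) Suppose that $w$ is non-trivial in a finite quotient. Then $H$ acts on a finite set $\Omega$ with $w$ acting non-trivially. Adding fixed points, we may assume $|\Omega|\geq3$. Extend the path $c_0,\dots,c_n$ to a spanning tree of $\Delta$. Relative to this tree, each oriented edge represents an element of $H$. The action thus yields permutations $f_{uv}$ of $\Omega$ that satisfy \eqref{eq:flat}, such that every $f_{c_ic_{i+1}}$ is the identity while $f=f_{c_0c_n}$ is not. Choose $\omega_0$ with $f(\omega_0)\neq\omega_0$, and let $\chi\colon\Omega\to\{0,1\}$ be the indicator of $\{\omega_0\}$.

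We give each maximal context one row of weight $1$ for each $\omega\in\Omega$. For a simplex of $\Delta$, choose a vertex $u$ of it and take the rows $v\mapsto f_{uv}(\omega)$, where $f_{uu}$ is the identity. By \eqref{eq:flat}, this relation does not depend on $u$, and its marginals are the corresponding relations of the faces. For the other contexts, take the following rows.
\[
\begin{array}{ll}
\toprule
\text{Context}&\text{Row for }\omega\\
\midrule
(x,c_i,c_{i+1})&(\chi(\omega),\ \omega,\ \omega)\\
(x,y,c_0)&(\chi(\omega),\ \chi(f(\omega)),\ \omega)\\
(y,c_0,c_n)&(\chi(f(\omega)),\ \omega,\ f(\omega))\\
(y,z,c_n)&(\chi(\omega),\ \chi(\omega),\ \omega)\\
(x,z,c_n)&(\chi(\omega),\ \chi(\omega),\ \omega)\\
\bottomrule
\end{array}
\]
Each relation has total weight $|\Omega|$. Wherever it occurs, a vertex of $\Delta$ takes each value in $\Omega$ once. Each of $x,y,z$ takes the value $1$ once and the value $0$ in all other rows. The marginal on an edge $uv$ of $\Delta$ is always the graph of $f_{uv}$. The other shared pairs are $xc_i$, $yc_n$ and $zc_n$, which always have the rows $(\chi(\omega),\omega)$, and $yc_0$, which always has the rows $(\chi(f(\omega)),\omega)$. We have thus defined a contextual $\N$-family, and it satisfies $\Sigma_w$.

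In the context $xyc_0$, the element $\omega_1=f^{-1}(\omega_0)$ gives $(x,y)=(0,1)$. Any element other than $\omega_0$ and $\omega_1$ gives $(x,y)=(0,0)$. So $\Sigma_w\not\models_\N x\to y$, and Proposition~\ref{prop:sandwich} gives $\Sigma_w\not\models_K x\to y$.
\end{proof}

If the instances of a set of rules can be enumerated, then so can its derivations. This gives the following consequence. It applies in particular to the system of reflexivity, the cycle rule and the chain rule considered in \cite{BHKPV}.

\begin{corollary}
For every $K$, no system with a recursively enumerable set of rule instances is sound and complete for entailment of unary FDs with ternary CDs.
\end{corollary}

\section{Conclusions and further directions}

We have shown that the contextual Armstrong rules and the cycle rule axiomatise all FDs over a context set exactly when it is locally acyclic. Entailment over such context sets is EXPTIME-complete, and it is tractable for unary FDs and for bounded contexts. Over arbitrary context sets, entailment is the same for all non-trivial positive commutative monoids, and it is undecidable already for unary FDs with ternary contexts.

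\medskip
\noindent\textbf{Future work.}
Several questions remain.
\begin{itemize}
\item Local acyclicity marks the limit of $\CAC$, but it need not mark the limit of decidability. Is entailment decidable if $\Max(x)$ lacks a join tree for only a bounded number of variables $x$?
\item The necessity part of Theorem~\ref{thm:main} uses non-unary FDs. Over which context sets are the rules complete for unary FDs alone, with or without the chain rule?
\item The proof of Theorem~\ref{thm:invariance} gives no useful bound on the size of $\pY$. How much larger than a Boolean counterexample can the smallest counterexample over $\N$ be?
\end{itemize}

\appendix
\section{Full proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:unary}]
The rules are sound, and the claim is trivial if $\phi$ is a CD. So let $\phi$ be unary, and put $\cons=\Cont(\Sigma\cup\{\phi\})$. Let $\Gamma_1$ be the set of unary FDs derivable from $\Sigma$ by the stated rules, with all lines over $\cons$. There are quadratically many unary FDs, and applicability of the cycle rule is a reachability test. Hence $\Gamma_1$ is computable in polynomial time.

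Let $\Gamma$ consist of the FDs $X\to Y$ over $\cons$ such that for each $y\in Y$ there is $x\in X$ with $x\to y\in\Gamma_1$. Then $\Sigma\subseteq\Gamma$, and the unary members of $\Gamma$ are those of $\Gamma_1$. By Theorem~\ref{thm:main}, it suffices to show that $\Gamma$ is saturated. Closure under reflexivity and augmentation is immediate. Closure under contextual transitivity follows from the single-variable rule.

Consider a cycle $X_1\to\dots\to X_k\to X_1$ in $\Gamma$, with indices read modulo $k$. Choose a minimal $X_i'\subseteq X_i$ with $X_i'\to X_i\in\Gamma$. By minimality and contextual transitivity, no FD of $\Gamma_1$ joins two distinct variables of $X_i'$. Also $X_i'\to X_{i+1}'\in\Gamma$, by transitivity inside the context $X_iX_{i+1}$. So there is a map $g$ on the disjoint union of the sets $X_i'$ that sends each $y\in X_{i+1}'$ to some $g(y)\in X_i'$ with $g(y)\to y\in\Gamma_1$.

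If $y$ is a periodic point of $g$, then $g(y)\to y$ lies on a cycle of $\Gamma_1$, and therefore $y\to g(y)\in\Gamma_1$. Suppose that some point is not periodic. Following its orbit, we find a non-periodic point $y'$ whose image is periodic. Then $g(y')=g(y)$ for a periodic point $y$, and $y,y'$ are distinct variables of the same set $X_{i+1}'$. From $y\to g(y)$ and $g(y)\to y'$ we get $y\to y'\in\Gamma_1$, inside the context $X_iX_{i+1}$. This is a contradiction.

So all points are periodic. Each $x\in X_k'$ is then $g(y)$ for some $y\in X_1'$, and $y\to x\in\Gamma_1$. Thus $X_1\to X_k'\in\Gamma$. Transitivity inside the context $X_1X_k$ gives $X_1\to X_k\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\textbf{Upper bound.} There are at most $4^kn$ FDs over $\Cont(\Sigma\cup\{\phi\})$. In time polynomial in this number, we can test whether a rule yields a new FD from a given set. For the cycle rule this is a reachability test. We can therefore saturate $\Sigma$ in time $2^{O(k)}n^{O(1)}$, and Theorem~\ref{thm:main} applies.

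\textbf{Lower bound.} We encode alternating computations by Horn conditions on a tree, in the spirit of known lower bounds for description logics with inverse roles \cite{BBL}. By \cite{CKS}, some EXPTIME-complete language is accepted by an alternating Turing machine in polynomial space. We may assume that every computation path halts, that the head stays within the allotted cells, and that each non-halting configuration has a $0$-successor and a $1$-successor.

Given an input, let $V$ contain a variable $h_{q,i}$ for each state $q$ and cell $i$, a variable $t_{i,a}$ for each cell $i$ and symbol $a$, and one more variable $z$. We identify a configuration with the subset of $V$ that records its state, head position and tape contents. For $b\in\{0,1\}$, take disjoint copies $V^b=\{v^b\mid v\in V\}$ and $\bar V^b=\{\bar v^b\mid v\in V\}$. The set $\Sigma$ contains the five CDs
\[
VV^0V^1,\qquad V^0\bar V^0,\qquad\bar V^0V,\qquad V^1\bar V^1,\qquad\bar V^1V,
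\]
which will be the maximal contexts. A variable of $V$ lies in three of them, any two of which intersect exactly in $V$. Every other variable lies in two. So the context set is locally acyclic.

The other members of $\Sigma$ are the following FDs, for $b\in\{0,1\}$:
\begin{enumerate}
\item $v\to\bar v^b$, $\bar v^b\to v^b$ and their converses, for $v\in V$;
\item $h_{q,i}t_{i,a}\to h^b_{q',i'}t^b_{i,a'}$, if $q$ is non-halting and its $b$-th transition on reading $a$ in cell $i$ writes $a'$, enters $q'$ and moves to cell $i'$;
\item $h_{q,i}t_{j,a}\to t^b_{j,a}$, if $q$ is non-halting and $j\neq i$;
\item $h_{q,i}\to z$ if $q$ is an accepting halting state, $h_{q,i}z^b\to z$ if $q$ is existential, and $h_{q,i}z^0z^1\to z$ if $q$ is universal.
\end{enumerate}
Let $\phi$ be $\alpha_0\to z$, where $\alpha_0$ is the initial configuration. The construction takes polynomial time.

We first derive $\alpha\to z$ for every accepting configuration $\alpha$ in the computation tree, by induction from the leaves. For a leaf, use item~4. Otherwise, let $\gamma$ be an accepting $b$-successor of $\alpha$, so that $\gamma\to z$ is derivable. Item~1 gives $\bar\gamma^b\to\bar z^b$ in the context $\bar V^bV$, and then $\gamma^b\to z^b$ in the context $V^b\bar V^b$. In the context $VV^0V^1$, items~2 and~3 give $\alpha\to\gamma^b$, and hence $\alpha\to z^b$. This holds for some $b$ if $\alpha$ is existential, and for both if $\alpha$ is universal. Item~4 now gives $\alpha\to z$. So if the input is accepted, then $\Sigma\models_K\phi$ by soundness.

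Suppose that the input is rejected. For each node $u$ of the finite computation tree, let $A_u\subseteq V$ be its configuration, together with $z$ if that configuration is accepting. Write $u0$ and $u1$ for the children of $u$, and put $A_{u0}=A_{u1}=\emptyset$ if $u$ is a leaf. Regard subsets of $VV^0V^1$ as triples of subsets of $V$. Form the multiset consisting of
\begin{itemize}
\item $(A_u,A_{u0},A_{u1})$ for each node $u$;
\item $(\emptyset,A_u,\emptyset)$ for each node $u$ that is not a $0$-child;
\item $(\emptyset,\emptyset,A_u)$ for each node $u$ that is not a $1$-child.
\end{itemize}
Each of the three coordinates lists $A_u$ once for every node $u$, and is otherwise $\emptyset$. So the three coordinates give the same multiset $\mu$. On each of the other four maximal contexts, take the pairs $(A,A)$, with $A$ running through $\mu$.

Any two maximal contexts are disjoint or meet in one copy of $V$. These multisets therefore agree on overlaps and define a pattern. The pattern respects item~1, because the pairs have equal components. The triples of the first kind obey items~2--4 by the definition of $A_u$. The other triples obey them vacuously, since each left-hand side contains a variable of $V$. The triple of the root includes $\alpha_0$ but not $z$, so the pattern does not respect $\phi$. By Lemma~\ref{lem:realise} and Proposition~\ref{prop:sandwich}, $\Sigma\not\models_K\phi$.
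\end{proof}

\end{document}
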